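# Learning under the Best Fixed Quantizer: An Exact Precision Scaling Law for High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of low-precision training usually fixes a model of the rounding error and then analyzes SGD. This leaves open what the best number format could achieve with a given number of bits. We answer that question for data quantization in Gaussian linear regression. A *format* is any rule that stores each example in $R$ bits and is chosen without knowing the eigenvectors of the data covariance $\mathbf H$. We prove that every format imposes the noise floor of additive quantization, with an explicit bound for every spectrum. For the spectrum $\lambda_i\eqsim i^{-a}$, the lowest possible floor $\epsilon_R$ solves $\frac12\log_2\det(\mathbf I+\mathbf H/\epsilon_R)=R$. This determines the optimal excess risk from $N$ examples, over all formats and all learners, up to a factor $1+o(1)$, provided $R\ge N^\gamma$ with $\gamma>1/(a(2a-1))$. In high dimension that risk has order
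$$N^{-\frac{a-1}{a}}+(NR^a)^{-\frac{a-1}{2a}}.$$
So order $N^{1/a}$ bits per example are necessary and sufficient for the full-precision rate. A wrap-around integer format reaches this threshold in polynomial time, up to a factor $\ln\ln N$ in the number of bits.

## 1 Introduction

Precision now appears in empirical scaling laws alongside model size and data size (Kumar et al., 2024). Zhang, Su and Zou (2025) began a theory of this effect for linear regression, built on two error models. *Additive* quantization replaces the covariance $\mathbf H$ by $\mathbf H+\epsilon\mathbf I$, which buries the small eigenvalues under a noise floor. *Multiplicative* quantization replaces it by $(1+\epsilon)\mathbf H$ and gives dimension-free guarantees.

Neither model counts bits, and the favorable one cannot be realized with finitely many. Its defining condition gives the error a conditional covariance $\epsilon\mathbf x\mathbf x^\top$, which forces the output to be parallel to $\mathbf x$. Hence the question behind the comparison remains: *with $R$ bits per example, can a format avoid the noise floor, and how well can one learn from the best format?* An answer must cover vector quantizers, hashes and arbitrary learners, as well as rounding followed by SGD.

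**Our setting.** We observe $N$ independent examples
$$\mathbf x\sim\mathcal N(0,\mathbf H),\qquad y=\langle\mathbf w^*,\mathbf x\rangle+\sigma\xi,\qquad \xi\sim\mathcal N(0,1),$$
with $\mathbf x\in\mathbb R^d$. Each pair $(\mathbf x,y)$ is stored in $R$ bits. As with a hardware format, the storage rule is fixed in advance. It may depend on the eigenvalues of $\mathbf H$, but not on the eigenvectors. A learner reads the stored examples and outputs $\widehat{\mathbf w}$. Its excess risk is $\mathcal E(\widehat{\mathbf w})=\frac12\|\widehat{\mathbf w}-\mathbf w^*\|_{\mathbf H}^2$.

**Our contributions.**

- We bound the information that any format retains in each eigendirection by what additive white noise retains (Theorem 4.1). The bound has small relative error even in directions far below the floor.
- For polynomial-decay spectra, we find the optimal risk with its leading constant (Theorem 4.2). The learner attaining it does not know the eigenvectors either. This gives the exact order of bits needed to match full precision (Corollary 4.3).
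- We give a polynomial-time format and learner that nearly reach this threshold (Theorem 4.4). The format discards high-order bits, and the learner restores them from the correlations in the data.

**Notations.** The symbols $\lesssim,\gtrsim,\eqsim$ hide constants that may depend on $\sigma$ and on the constants in Assumption 3.3. A subscript marks further dependence. We write $\|\mathbf v\|_{\mathbf A}^2=\mathbf v^\top\mathbf A\mathbf v$, and $\preceq$ for the semidefinite order.

## 2 Related Works

**Quantization in linear regression.** Zhang, Tang, Liang and Zou (2026) extend the two error models to sketched regression, with upper and lower bounds for SGD. Wang and Mahoney (2026) derive scaling laws for SGD with stochastic rounding. Hill and Slawski (2026) study regression from one-bit data. These works prescribe the quantizer or its error model, whereas we optimize over it. Our Gaussian sketch follows Lin et al. (2024).

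**Estimation from compressed samples.** Barnes, Han and Özgür (2020) bound the trace of the Fisher information of an $R$-bit message. Zhu and Lafferty (2018) find distributed nonparametric rates in a known basis. Such lower bounds also apply to encoders that know the eigenvectors. Section 4.2 shows that those encoders do polynomially better than ours can. Kipnis and Reeves (2021) show that random spherical codes act like Gaussian noise. Harbuzova, Ordentlich and Polyanskiy (2026) obtain a log-determinant rate as an achievable bound in a dual problem, where the source is white and the codebook does not know the error metric. To our knowledge, the converse in Theorem 4.1 is new.

**Borrowed techniques.** Our codes combine binning (Wyner and Ziv, 1976) with randomized quantizers whose error is exactly Gaussian (Wilson, 2000; Hegazy and Li, 2022). Restoring high-order bits from correlations is due to Ordentlich and Erez (2017) and, with unknown covariance, Romanov and Ordentlich (2021). Increasing the resolution gradually appears in Weiss et al. (2022). The lower bound uses integration by parts on the orthogonal group, as in random matrix theory, together with Blachman's (1965) proof of Stam's inequality and a variant of pinning (Montanari, 2008).

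## 3 Preliminary

### 3.1 Quantization operations

**Definition 3.1.** An *$R$-bit format* stores example $t$ as $Q_t(\mathbf x_t,y_t,\omega)$, where each $Q_t$ is measurable and takes at most $2^R$ values. The seed $\omega$ is known to the learner and is independent of $\mathbf H$, $\mathbf w^*$ and the data.

We assume neither unbiasedness nor a reconstruction rule. Integer, floating-point and block-scaled formats are all included, with or without random rotations.

### 3.2 Data model

**Assumption 3.2.** We have $\mathbf H=\mathbf U\,\mathrm{diag}(\lambda_1,\dots,\lambda_d)\mathbf U^\top$ with known $\lambda_1\ge\dots\ge\lambda_d>0$. The matrix $\mathbf U=(\mathbf u_1,\dots,\mathbf u_d)$ is Haar distributed on the orthogonal group, and $\mathbf w^*\sim\mathcal N(0,\mathbf I)$ is independent of it. The noise level $\sigma>0$ is fixed and known.

**Assumption 3.3 (Polynomial decay).** For a fixed $a>1$, $\lambda_i\eqsim i^{-a}$ for all $i\le d$.

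Let $\mathcal E^*(N,R)$ be the infimum of $\mathbb E\,\mathcal E(\widehat{\mathbf w})$ over all $R$-bit formats and all learners. Put $\tau=\sigma^2/N$ and define
$$\mathcal I(\epsilon)=\frac12\sum_i\log_2\Big(1+\frac{\lambda_i}\epsilon\Big),\qquad h_\epsilon(\lambda)=\frac{\lambda}{1+\frac{\lambda^2}{\tau(\lambda+\epsilon)}},\qquad F(\epsilon)=\frac12\sum_ih_\epsilon(\lambda_i).$$
Let $\epsilon_R$ solve $\mathcal I(\epsilon_R)=R$. For general spectra we use the truncation
$$\mathcal I_\eta(\epsilon)=\frac12\sum_{i:\lambda_i\ge\eta\epsilon}\log_2\big(1+\min\{\lambda_i/\epsilon,\,1/\eta\}\big).$$

## 4 Main Theoretical Results

### 4.1 Excess Risk Bounds

Write $g_j=\langle\mathbf x,\mathbf u_j\rangle/\sqrt{\lambda_j}$. An observer who knows $\mathbf U$ and sees $\mathbf x$ plus white noise of variance $\epsilon$ explains a fraction $\lambda_j/(\lambda_j+\epsilon)$ of the variance of $g_j$. The first theorem shows that a format cannot do appreciably better.

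**Theorem 4.1 (General spectrum).** There are absolute constants $C,\eta_0>0$ such that the following holds under Assumption 3.2. Let $0<\eta<\eta_0$, $L\ge\ln(1/\eta)$ and $\epsilon>0$ satisfy
$$0\le R\le(1-\eta)\mathcal I_\eta(\epsilon)-CL^4\eta^{-16}.\tag{1}$$
Then every measurable map $Q$ on $\mathbb R^d$ with at most $2^R$ values satisfies
$$\mathbb E\Big[\mathbb E[g_j\mid Q(\mathbf x),\mathbf U]^2\Big]\le(1+\eta)\frac{\lambda_j}{\lambda_j+\epsilon}\qquad\text{whenever }\lambda_j\ge e^{-L}\epsilon.\tag{2}$$
Consequently, even if the learner is told $\mathbf U$,
$$\mathcal E^*(N,R)\ge\frac1{2(1+\eta)}\sum_{j:\lambda_j\ge e^{-L}\epsilon}h_\epsilon(\lambda_j).\tag{3}$$

Bound (2) holds for each direction separately. A format therefore cannot improve one part of the spectrum by sacrificing another.

**Theorem 4.2 (Exact law).** Under Assumptions 3.2 and 3.3, let $N\to\infty$, with $d=d(N)$ arbitrary. If $R\ge N^\gamma$ for a fixed $\gamma>\frac1{a(2a-1)}$, then
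$$\mathcal E^*(N,R)=(1+o(1))\,F(\epsilon_R).$$
The lower bound needs only $R\ge\ln^5N$. The upper bound holds for every fixed $\mathbf U$, unknown to both the format and the learner.

Thus the additive model of Zhang, Su and Zou describes the best format, once its noise level is set to $\epsilon_R$.

### 4.2 Comparisons with Full Precision and with Adapted Formats

The proofs also show that the optimal risk from unquantized data is $(1+o(1))F(0)$.

**Corollary 4.3.** In Theorem 4.2, suppose $d\ge N^{1/a}$. Then
$$\mathcal E^*(N,R)\eqsim N^{-\frac{a-1}a}+(NR^a)^{-\frac{a-1}{2a}}.$$
Moreover, $\mathcal E^*\lesssim F(0)$ if and only if $R\gtrsim N^{1/a}$, and $\mathcal E^*/F(0)\to1$ if and only if $R/N^{1/a}\to\infty$.

Since $\frac1{a(2a-1)}<\frac1a$, the law covers a polynomial range on both sides of the threshold.

Below the threshold, fixing the format in advance has a polynomial cost. Suppose both sides knew $\mathbf U$. They could store a rounded label and the signs of $\lfloor R/2\rfloor$ of $g_1,\dots,g_k$, cycling through the indices. The variable $y\,\mathrm{sign}(g_j)$ has mean $\sqrt{2\lambda_j/\pi}\,\langle\mathbf w^*,\mathbf u_j\rangle$ and expected square $O(1)$. Averaging gives risk $O(k^2/(NR)+k^{1-a})$, which is $O((NR)^{-(a-1)/(a+1)})$ for the best $k$. For $a=2$ and $R=N^{1/4}$ this is $N^{-5/12}$, while the best fixed format gives $N^{-3/8}$.

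### 4.3 Case Study on a Wrap-around Integer Format

**Theorem 4.4.** Under Assumptions 3.2 and 3.3, suppose that $R\ge\ln^5N$ and
$$\frac{R}{\min\{d,N^{1/a}\}\ln\ln N}\to\infty.$$
Then there are an $R$-bit format and a learner, both using $\mathrm{poly}(N,d)$ arithmetic operations, whose risk is $(1+o(1))F(0)$ for every $\mathbf U$.

The format sketches $\mathbf x$, rounds each coordinate to a fine random grid, and keeps the grid index modulo an integer.

**Implications for integer and FP quantization.** In a generic basis, a typical coordinate has variance of order $1/d$. Rounding coordinates independently to relative accuracy $2^{-b}$, in either integer or floating-point form, therefore adds noise of variance about $4^{-b}/d$. With the same $R=bd$ bits and $b\ge1$, the optimal floor is $\epsilon_R\eqsim4^{-b}d^{-a}$. The difference is worth $\frac{a-1}2\log_2d$ bits per coordinate. Rounding spends these bits on leading digits that the other coordinates already determine.

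## 5 Conclusion and Limitations

Every fixed format has an additive noise floor. Under polynomial decay, a log-determinant equation gives its optimal height and the resulting risk.

The results assume Gaussian data, a known spectrum and a hard limit of $R$ bits on each example. They concern stored features and labels, and the learner computes in full precision. The code attaining the exact constant in Theorem 4.2 takes exponential time.

**Future work.** For $R\le N^{1/(a(2a-1))}$, estimating the covariance is no longer negligible in our upper bound, and the optimal risk is open. It also remains to remove the factor $\ln\ln N$ from Theorem 4.4.

# Appendix

Sections A and B prove Theorem 4.1. We add a *probe* direction of tiny variance and suppose that the format is very informative about it. Two integrations by parts over $\mathbf U$ show that the posterior is then narrow in the other directions too, once outcomes are weighted by their information about the probe. Such a posterior costs more than $R$ bits.

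Section C constructs the codes and the estimator. Section D proves the remaining statements.

## A Initial Study

In Sections A and B all implied constants are absolute. To prove (2), rescale so that $\epsilon=1$, and set
$$\zeta=\eta^4,\quad\lambda_0=\zeta e^{-L},\quad q=\lceil L^2\zeta^{-4}\rceil,\quad r_0^2=q\eta/4,\quad I=\{i\ge1:\lambda_i\ge\eta\}.$$
Note that $\lambda_0\le\zeta\eta$ and $\ln(q/\lambda_0)\lesssim L$.

### A.1 Reduced Models

For $T\subseteq I$ and $r\ge r_0$, the model $\mathcal M(T,r)$ has independent coordinates
$$v_*=r+\sqrt{\lambda_0}\,g_*,\qquad v_0=\sqrt{\lambda_0}\,g_0,\qquad v_i=\sqrt{\lambda_i}\,g_i\quad(i\in T),$$
where the $g$'s are standard normal. Coordinate $0$ is the probe. The message is $M=Q(\mathbf U\mathbf v)$, where $\mathbf U$ is Haar in dimension $|T|+2$ and $Q$ has at most $2^R$ values.

Write $\langle f\rangle=\mathbb E[f\mid M,\mathbf U]$ and $\mu_i=\langle g_i\rangle$. Define
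$$\theta(T)=\sup_{Q,\ r\ge r_0}\mathbb E\mu_0^2,\qquad\psi(T)=\sup_{Q,\ r\ge r_0}r^{-2}\,\mathbb E\mu_*^2 .$$

These suprema also bound models that have extra independent coordinates. Indeed, conditioning on the extra coordinates can only increase the second moment of a conditional mean. Given those coordinates and their columns of $\mathbf U$, the other columns form a Haar frame of the orthogonal complement. The restriction of $Q$ to a translate of that complement still has at most $2^R$ values. In particular, $\theta$ is nonincreasing in $T$.

Next, suppose a model contains the coordinates $T$ and a block $\mathbf p+\sqrt{\lambda_0}\,\mathbf g'$ of dimension at least two, with $\|\mathbf p\|\ge r_0$. Rotating the block preserves Haar measure. Splitting a vector $\mathbf e$ into its parts orthogonal and parallel to $\mathbf p$ gives
$$\big(\mathbb E\langle\mathbf e^\top\mathbf g'\rangle^2\big)^{1/2}\le\|\mathbf e\|\sqrt{\theta(T)}+|\mathbf e^\top\mathbf p|\sqrt{\psi(T)}.\tag{4}$$

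**Lemma A.1.** If $B\subseteq T$ and $|B|=q$, then $\psi(T)\lesssim(\theta(T\setminus B)+\lambda_0)/(q\eta^2)$.

*Proof.* Split $\mathbf v_B=\mathbf b+\sqrt{\lambda_0}\,\mathbf g'$ into independent Gaussians. Each $b_i$ has variance $\lambda_i-\lambda_0\ge\eta/2$. Put $\mathbf f=r\mathbf b/\|\mathbf b\|^2$ and $\chi=\sum_{i\in B}b_i^2/(\lambda_i-\lambda_0)$.

Fix $\mathbf U$. Let $A$ be the event that $M$ takes a given value, and let $P(\mathbf b)=\mathbb P(A\mid\mathbf b)$. Integration by parts gives
$$\lambda_0^{-1/2}\,\mathbb E[\mathbf f^\top\mathbf g'\,1_A]=\mathbb E[\mathbf f^\top\nabla P(\mathbf b)]=\mathbb E[D\,1_A],\qquad D=\frac{r(\chi-q+2)}{\|\mathbf b\|^2}.$$
Hence $\mu_*=\langle g_*-\mathbf f^\top\mathbf g'\rangle+\sqrt{\lambda_0}\langle D\rangle$.

Given $\mathbf b$, the block $\{*\}\cup B$ has mean $(r,\mathbf b)$, which is orthogonal to $(1,-\mathbf f)$. By (4),
$$\mathbb E\mu_*^2\le2(1+r^2\,\mathbb E\|\mathbf b\|^{-2})\,\theta(T\setminus B)+2\lambda_0\,\mathbb ED^2.$$
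Since $\|\mathbf b\|^2\ge\eta\chi/2$ and $\chi\sim\chi_q^2$, we have $\mathbb E\|\mathbf b\|^{-2}\lesssim1/(q\eta)$ and $\mathbb ED^2\lesssim r^2/(q\eta^2)$. Also $1\le4r^2/(q\eta)$. Dividing by $r^2$ proves the claim. ∎

**Lemma A.2.** Suppose a model contains the coordinate $*$, the coordinates $T$, and a further centered Gaussian coordinate $i$ of variance $\lambda_i>\lambda_0$. Then
$$\mathbb E\mu_i^2\le\frac{\lambda_i}{\lambda_i-\lambda_0+1/J},\qquad J=\frac{\big(\sqrt{\theta(T)}+\sqrt{\lambda_i\psi(T)}\big)^2}{\lambda_0}.$$

*Proof.* Split $v_i=t+\sqrt{\lambda_0}\,g'$ with $t\sim\mathcal N(0,\lambda_i-\lambda_0)$. Let $s=\lambda_0^{-1/2}\,\mathbb E[g'\mid M,\mathbf U,t]$. The message depends on $(t,g')$ only through $v_i$, so
$$\mu_i/\sqrt{\lambda_i}=\langle t\rangle/(\lambda_i-\lambda_0)=\langle s\rangle .$$
Also $\mathbb E[st]=0$. Given $t$, the block $\{*,i\}$ has mean $(r,t)$, so (4) gives $\mathbb Es^2\le J$.

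Take a combination of the last two expressions with weights $\alpha$ and $1-\alpha$. Jensen's inequality yields
$$\mathbb E\mu_i^2/\lambda_i\le\alpha^2/(\lambda_i-\lambda_0)+(1-\alpha)^2J.$$
Minimize over $\alpha$. ∎

### A.2 A Rotation Identity

**Lemma A.3.** In $\mathcal M(T,r)$, for every $Q$ and every $i\in T$,
$$\mathbb E\big[\mu_0\langle g_0g_i^2\rangle-\langle g_0g_i\rangle^2\big]=\frac{\lambda_0\,\mathbb E[\mu_i^2-\mu_0^2]}{\lambda_i-\lambda_0}-\frac{\sqrt{\lambda_0}}r\,\mathbb E\big[\mu_i\langle g_ig_*\rangle\big].$$

*Proof.* Let $\phi$ be the density of $\mathbf v$. For a cell $A$ of $Q$ with positive measure, put
$$[f]=\int_A(f\phi)(\mathbf U^\top\mathbf x)\,d\mathbf x .$$
For polynomial $f$ this is a smooth function of $\mathbf U$. Moreover $[1]>0$, and $\langle f\rangle=[f]/[1]$ on the cell.

A rotation field $\mathcal V$ on the coordinates induces a derivative $\mathcal D$ on the orthogonal group, with
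$$\mathcal D[f]=[\mathcal Vf+f\,\mathcal V\ln\phi].$$
Here we use that $A$ does not depend on $\mathbf U$. The Haar integral of any such derivative is zero.

First take $\mathcal V=\sqrt{\lambda_i\lambda_0}\,(v_i\partial_0-v_0\partial_i)$, and write $\Delta=\lambda_i-\lambda_0$. Then
$$\mathcal D[1]=-\Delta[g_ig_0],\quad\mathcal D[g_0]=\lambda_i[g_i]-\Delta[g_ig_0^2],\quad\mathcal D[g_i]=-\lambda_0[g_0]-\Delta[g_0g_i^2].$$
Integrating $\mathcal D([g_i][g_0]/[1])$ and summing over cells gives
$$\mathbb E[\lambda_i\mu_i^2-\lambda_0\mu_0^2]=\Delta\,\mathbb E\big[\mu_0\langle g_0g_i^2\rangle+\mu_i\langle g_ig_0^2\rangle-\mu_i\mu_0\langle g_ig_0\rangle\big].\tag{5}$$

Next take $\mathcal V=(\sqrt{\lambda_0}/r)(v_0\partial_*-v_*\partial_0)$. Now $\mathcal V\ln\phi=g_0$, and
$$\mathcal D[1]=[g_0],\quad\mathcal D[g_i]=[g_ig_0],\quad\mathcal D[g_ig_0]=[g_ig_0^2]-[g_i]-\tfrac{\sqrt{\lambda_0}}r[g_ig_*].$$
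Integrating $\mathcal D([g_i][g_ig_0]/[1])$ and summing over cells gives
$$\mathbb E\big[\mu_i\langle g_ig_0^2\rangle-\mu_i\mu_0\langle g_ig_0\rangle\big]=\mathbb E\big[\mu_i^2-\langle g_ig_0\rangle^2+\tfrac{\sqrt{\lambda_0}}r\mu_i\langle g_ig_*\rangle\big].$$
Substitute this into (5). ∎

## B Analysis of the Noise Floor

Let $n=|I|$. Since $\eta n\lesssim\mathcal I_\eta(1)\lesssim Ln$, condition (1) with $C$ large implies $n\ge20qL$.

**Lemma B.1.** Under (1), if $T_0\subseteq I$ and $|I\setminus T_0|\le2q+1$, then $\theta(T_0)\le\lambda_0$.

*Proof.* Suppose that $\theta(T_0)>\lambda_0$.

**Step 1: pinning.** Choose $T\subseteq T_0$ to maximize $e^{|T|/q}\theta(T)$, and write $\theta=\theta(T)$. Then
$$\lambda_0<\theta\le1,\qquad|T_0\setminus T|\le q\ln(1/\lambda_0)\le5qL,$$
and $\theta(T\setminus B)\le e^{|B|/q}\theta$ for all $B\subseteq T$. Together with Lemma A.1, this gives for every $i\in T$
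$$\theta(T\setminus i)\le(1+2/q)\theta,\qquad\psi(T\setminus i)\lesssim\zeta^3\theta.\tag{6}$$
Fix $Q$ and $r$ with $\mathbb E\mu_0^2\ge(1-1/q)\theta$. Define the weighted expectation $\widetilde{\mathbb E}f=\mathbb E[\mu_0^2f]/\mathbb E\mu_0^2$.

**Step 2: the weighted posterior is narrow.** Let $\bar g_i=g_i-\mu_i$ and $c_i=\langle\bar g_i^2\rangle$. We show that
$$\widetilde{\mathbb E}c_i\le\frac1{1+\lambda_i}+O(\zeta)\qquad(i\in T).\tag{7}$$

Consider the right side of Lemma A.3. If $\lambda_i\le1/\zeta$, then by (6), Lemma A.2 applies to $T\setminus i$ with $J\le(1+O(\zeta))\theta/\lambda_0$. Hence
$$\frac{\lambda_0\,\mathbb E\mu_i^2}{\lambda_i-\lambda_0}\le\frac{(1+O(\zeta))\,\theta}{1+\lambda_i\theta/\lambda_0}\le\theta\Big(\frac1{1+\lambda_i}+O(\zeta)\Big).$$
If $\lambda_i>1/\zeta$, the same final bound follows from $\mathbb E\mu_i^2\le1$.

For the other term, replace $g_*$ by $\mathbb E[g_*\mid M,\mathbf U,g_i]$ and use $\mathbb E[\mu_i^2g_i^2]\le3$. This bounds its absolute value by $\sqrt{3\lambda_0\psi(T\setminus i)}\lesssim\zeta\theta$.

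Now consider the left side. With covariances taken given $(M,\mathbf U)$,
$$\mu_0\langle g_0g_i^2\rangle-\langle g_0g_i\rangle^2=\mu_0^2c_i+\mu_0\,\mathrm{Cov}(g_0,\bar g_i^2)-\mathrm{Cov}(g_0,g_i)^2.$$
Let $V$ be the variance, given $(M,\mathbf U)$, of $\mathbb E[g_0\mid M,\mathbf U,g_i]$. By Cauchy–Schwarz, the last two terms are together at most $WY$ in absolute value, where
$$W=|\mu_0|\sqrt V+V,\qquad Y=\langle\bar g_i^4\rangle^{1/2}.$$
By (6), $\mathbb EV\le\theta(T\setminus i)-\mathbb E\mu_0^2\le3\theta/q$. Thus $\mathbb EW\lesssim\theta/\sqrt q$. Gaussian moments give $\mathbb EW^2\lesssim1$ and $\|Y\|_{L^p}\lesssim p$ for $p\ge2$. Hölder's inequality with $p=\ln(\sqrt q/\theta)\lesssim L$ gives
$$\mathbb E[WY]\le(\mathbb EW)^{1-2/p}(\mathbb EW^2)^{1/p}\|Y\|_{L^p}\lesssim L\theta/\sqrt q\le\zeta\theta.$$
Dividing by $\mathbb E\mu_0^2$ proves (7).

**Step 3: counting bits.** Let $\Psi$ be the probability of the observed message given $\mathbf U$. The posterior of $\mathbf g$ has relative entropy $\ln(1/\Psi)$ with respect to the standard Gaussian. Relative entropy to a product measure dominates the sum over marginals, and Gaussians maximize entropy at a given variance. Therefore
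$$\ln\frac1\Psi\ge\frac12\sum_{i\in T}\big(\langle g_i^2\rangle-1-\ln c_i\big).\tag{8}$$

The weighted law has relative entropy at most $\ln(\mathbb E\mu_0^4/(\mathbb E\mu_0^2)^2)\lesssim L$ with respect to the original law. The Donsker–Varadhan inequality thus gives $\widetilde{\mathbb E}f\le\ln\mathbb Ee^f+O(L)$ for every $f$. We have $\mathbb E[1/\Psi]\le2^R$, and $\mathbb Ee^{s(1-g_i^2)}\le e^{s^2}$ for $s\ge0$. It follows that
$$\widetilde{\mathbb E}\ln\frac1\Psi\le R\ln2+O(L),\qquad\widetilde{\mathbb E}\sum_{i\in T}(1-\langle g_i^2\rangle)\lesssim\sqrt{nL}\le\eta^3n+L\eta^{-3}.$$
By (7) and Jensen's inequality,
$$-\widetilde{\mathbb E}\ln c_i\ge\ln(1+\min\{\lambda_i,1/\eta\})-O(\eta^3).$$
The $O(qL)$ indices in $I\setminus T$ contribute $O(qL^2)$ to $\mathcal I_\eta(1)$. Averaging (8) therefore gives
$$R\ge\mathcal I_\eta(1)-O(\eta^3n)-O(L^4\eta^{-16}).$$
Since $\eta^3n\lesssim\eta^2\mathcal I_\eta(1)$, this contradicts (1) when $\eta_0$ is small and $C$ is large. ∎

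**Proof of Theorem 4.1.** Bound (2) is trivial if $\lambda_j>1/\zeta$, so assume $e^{-L}\le\lambda_j\le1/\zeta$. Choose disjoint sets $B_1,B_2\subseteq I\setminus\{j\}$ of size $q$, and put $T=I\setminus(B_1\cup\{j\})$. Lemmas B.1 and A.1 give
$$\theta(T)\le\theta(T\setminus B_2)\le\lambda_0,\qquad\psi(T)\lesssim\zeta^3\lambda_0.$$

Split the coordinates in $B_1$ as $\mathbf p+\sqrt{\lambda_0}\,\mathbf g'$, and condition on $\mathbf p$. We have
$$\mathbb P(\|\mathbf p\|<r_0)\le\mathbb P(\chi_q^2<q/2)\le e^{-q/16}\le\lambda_0.$$
On the complementary event, the direction of $\mathbf p$ serves as the coordinate $*$. Lemma A.2 then applies with $J\le1+O(\zeta)$. The left side of (2) is thus at most
$$(1+O(\zeta))\frac{\lambda_j}{\lambda_j+1}+\lambda_0\le(1+\eta)\frac{\lambda_j}{\lambda_j+1}.$$

For (3), return to the original scale and fix the seed. We use the van Trees inequality (Gill and Levit, 1995): a parameter with prior $\mathcal N(0,1)$, observed through an experiment with average Fisher information $J$, cannot be estimated with mean squared error below $1/(1+J)$.

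Apply it to $\langle\mathbf w^*,\mathbf u_j\rangle$, given $\mathbf U$ and the other coordinates of $\mathbf w^*$. The score of an unquantized example is $\sqrt{\lambda_j}\,\xi g_j/\sigma$. The score of a message is its conditional mean. So the information in one message, averaged over $\mathbf U$ and $\mathbf w^*$, is at most
$$\frac{\lambda_j}{\sigma^2}\,\mathbb E\Big[\xi^2\,\mathbb E[g_j\mid M,\mathbf U,\mathbf w^*,\xi]^2\Big].$$
The pair $(\mathbf w^*,\xi)$ is independent of $(\mathbf U,\mathbf x)$. Given this pair, $M$ is a fixed function of $\mathbf x$, so (2) applies. The $N$ messages therefore carry average information at most $(1+\eta)\lambda_j^2/(\tau(\lambda_j+\epsilon))$. Use the convexity of $1/(1+J)$ to remove the conditioning, and sum over $j$ with weights $\lambda_j/2$. ∎

Replacing (2) by the trivial bound $1$ gives the lower bound $F(0)$. That bound also holds for unquantized data.

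## C Analysis of the Upper Bound

From now on Assumption 3.3 holds. Write $\ell=\ln N$ and $t_\epsilon=\tau+\sqrt{\tau\epsilon}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $N^{-\omega(1)}$.

We use Bernstein's inequality and two standard bounds (Vershynin, 2018). Let $\mathbf Z$ be an $m\times k$ standard Gaussian matrix. With probability at least $1-2e^{-s^2/2}$, its singular values lie in $\sqrt m\pm(\sqrt k+s)$. With at least the same probability, $\|\mathbf Z\mathbf B\|\le\|\mathbf B\|_F+(\sqrt m+s)\|\mathbf B\|$ for a fixed matrix $\mathbf B$.

### C.1 Spectral Estimates

**Lemma C.1.** For $\epsilon\le1$ and $0<\kappa,\eta<1$:

1. $\min\{d,\epsilon^{-1/a}\}\lesssim-\epsilon\,\mathcal I'(\epsilon)\lesssim\mathcal I(\epsilon)\lesssim\epsilon^{-1/a}$.
2. $0\le\mathcal I(\epsilon)-\frac d2\log_2(1+\lambda_d/\epsilon)\lesssim d$.
3. $\mathcal I(\epsilon)-\mathcal I_\eta(\epsilon)\lesssim(\eta^{1/a}+\eta^{1-1/a})\epsilon^{-1/a}$.
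4. $F(\epsilon+\kappa(\epsilon+\tau+\lambda_d))\le(1+O(\sqrt\kappa))F(\epsilon)$.
5. $F(\epsilon)\gtrsim1/N$, and $F(\epsilon)\eqsim t_\epsilon^{1-1/a}$ if $d\gtrsim t_\epsilon^{-1/a}$.

*Proof.* For 1, note that $-\epsilon\mathcal I'(\epsilon)\eqsim\sum_i\lambda_i/(\lambda_i+\epsilon)$, and split the sums at $i=\epsilon^{-1/a}$. For 2, use $\sum_i\ln(\lambda_i/\lambda_d)\lesssim d$. In 3, the difference is at most a constant times
$$\sum_{\lambda_i>\epsilon/\eta}\ln(\eta\lambda_i/\epsilon)+\sum_{\lambda_i<\eta\epsilon}\lambda_i/\epsilon,$$
and these sums have the stated orders.

For 4, if $\lambda_i\ge\sqrt\kappa\,\tau$, then $\lambda_i+\epsilon$ grows by a factor $1+O(\sqrt\kappa)$. Otherwise $h_\epsilon(\lambda_i)$ is already at least $\lambda_i/(1+\sqrt\kappa)$. For 5, use $h_\epsilon(\lambda)\eqsim\min\{\lambda,\tau+\tau\epsilon/\lambda\}$ and split at $\lambda=t_\epsilon$. ∎

For a large constant $b$ and $R\to\infty$, parts 1 and 2 give two cases:
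$$\begin{aligned}R\le bd:&\quad\epsilon_R\eqsim_bR^{-a},\ \text{ and }-\epsilon\,\mathcal I'(\epsilon)\eqsim_bR\ \text{ for }\epsilon\in[\epsilon_R/2,2\epsilon_R];\\ R>bd:&\quad\epsilon_{R/2}\lesssim2^{-b}\lambda_d.\end{aligned}\tag{9}$$

### C.2 Regression from Noisy Sketches

Let $\mathbf S$ be an $m\times d$ matrix with independent $\mathcal N(0,1/m)$ entries, included in the seed. Put $\mathbf H'=\mathbf S\mathbf H\mathbf S^\top$. We will choose $\epsilon\ge N^{-O(1)}$, $d_1\le d$ and $m\le N^{1-\Omega(1)}$ so that
$$d_1=d\ \text{ or }\ \lambda_{d_1}=o(t_\epsilon);\qquad\frac m{d_1+\ell^2}\to\infty;\qquad\epsilon m\to0.\tag{10}$$

Split $\mathbf S\mathbf U=(\mathbf S_1,\mathbf S_2)$ after column $d_1$. Split the eigenvalue matrix into $\boldsymbol\Lambda_1,\boldsymbol\Lambda_2$ in the same way, and let $\boldsymbol\Delta=\mathbf S_2\boldsymbol\Lambda_2\mathbf S_2^\top$. W.o.p.,
$$\|\mathbf S_1^\top\mathbf S_1-\mathbf I\|=o(1),\qquad\|\boldsymbol\Delta\|\lesssim\lambda_{d_1},\qquad\operatorname{tr}\boldsymbol\Delta\lesssim d_1^{1-a}.\tag{11}$$
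If $d_1=d$, then $\boldsymbol\Delta=0$. Otherwise $d_1^{1-a}=o(F(\epsilon))$ by Lemma C.1.

The eigenvalues of $\mathbf H'$ are obtained from $(1+o(1))\lambda_1,\dots,(1+o(1))\lambda_{d_1},0,\dots,0$ by nonnegative increments with sum $\operatorname{tr}\boldsymbol\Delta$. Since $h_\epsilon'\le1$,
$$\operatorname{tr}h_\epsilon(\mathbf H')\le(2+o(1))F(\epsilon),\qquad\tfrac12\log_2\det(\mathbf I+\mathbf H'/\epsilon)\le(1+o(1))\mathcal I(\epsilon)+\operatorname{tr}\boldsymbol\Delta/\epsilon.\tag{12}$$

**Lemma C.2.** Assume (10). Suppose the learner's data agree w.o.p. with $(1-o(1))N$ independent copies of $(\mathbf z,y)$, where $\mathbf z=\mathbf S\mathbf x+\sqrt\epsilon\,\mathbf n$ and $\mathbf n$ is independent standard Gaussian noise. Then it can attain risk $(1+o(1))F(\epsilon)$ for every $\mathbf U$.

*Proof.* First consider the ideal data. Let $\boldsymbol\Sigma=\mathbf H'+\epsilon\mathbf I$, and let $\widehat{\boldsymbol\Sigma}$ be the empirical second moment of $\mathbf z$. Let $\widehat{\boldsymbol\beta}$ be the least-squares coefficient of $y$ on $\mathbf z$. Define
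$$\mathbf G=\mathbf I-\epsilon\boldsymbol\Sigma^{-1},\quad\widehat{\mathbf G}=\mathbf I-\epsilon\widehat{\boldsymbol\Sigma}^{-1},\quad\boldsymbol\Pi=(\mathbf I+\widehat{\mathbf G}\widehat{\boldsymbol\Sigma}\widehat{\mathbf G}/\tau)^{-1},\quad\widehat{\mathbf w}'=\boldsymbol\Pi\widehat{\mathbf G}\widehat{\boldsymbol\Sigma}\widehat{\boldsymbol\beta}/\tau.$$
The learner outputs $\mathbf S^\top\widehat{\mathbf w}'$.

Condition on $\mathbf S$ and the vectors $\mathbf z$, which are independent of $\mathbf w^*$. W.o.p., (11) holds and $\widehat{\boldsymbol\Sigma}$ is within a factor $1\pm O(\sqrt{m/N})$ of $\boldsymbol\Sigma$ in the semidefinite order. Hence
$$\|\boldsymbol\Sigma^{1/2}(\widehat{\mathbf G}-\mathbf G)\|^2\lesssim\epsilon m/N=o(\tau).\tag{13}$$

Write $\mathbf U^\top\mathbf w^*=(\mathbf w_1,\mathbf w_2)$, and define the target $\mathbf w'=\mathbf S_1(\mathbf S_1^\top\mathbf S_1)^{-1}\mathbf w_1$. Then
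$$\mathbb E\,\mathbf w'\mathbf w'^\top\preceq(1+o(1))\mathbf I,\qquad\mathbb E\|\mathbf S^\top\mathbf w'-\mathbf w^*\|_{\mathbf H}^2\le\operatorname{tr}\boldsymbol\Lambda_2+2\operatorname{tr}\boldsymbol\Delta=o(F(\epsilon)).\tag{14}$$

Given $\mathbf w^*$, the population coefficient of $y$ on $\mathbf z$ is $\mathbf G\mathbf w'+\boldsymbol\Sigma^{-1}\mathbf r$, where $\mathbf r=\mathbf S_2\boldsymbol\Lambda_2\mathbf w_2-\boldsymbol\Delta\mathbf w'$. We have
$$\mathbb E\,\mathbf r\mathbf r^\top\preceq O(\lambda_{d_1})\boldsymbol\Delta\preceq o(\tau)\boldsymbol\Sigma.$$
For the last step, assume $d_1<d$. If $\epsilon\le\tau$, use $\lambda_{d_1}=o(\tau)$ and $\boldsymbol\Delta\preceq\boldsymbol\Sigma$. If $\epsilon>\tau$, use $\lambda_{d_1}^2=o(\tau\epsilon)$ and $\epsilon\mathbf I\preceq\boldsymbol\Sigma$.

The regression residual is Gaussian and independent of $\mathbf z$ given $\mathbf w^*$. Its variance is at most $\sigma^2+\|\mathbf S^\top\mathbf w'-\mathbf w^*\|_{\mathbf H}^2+\epsilon\|\mathbf w'\|^2$, which has mean $\sigma^2+o(1)$. Therefore
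$$\widehat{\boldsymbol\beta}=\widehat{\mathbf G}\mathbf w'+\mathbf e+\mathbf f,\qquad\mathbf f=(\mathbf G-\widehat{\mathbf G})\mathbf w'+\boldsymbol\Sigma^{-1}\mathbf r,$$
where the least-squares error $\mathbf e$ is uncorrelated with $\mathbf w^*$, and
$$\mathbb E\,\mathbf e\mathbf e^\top\preceq(1+o(1))\tau\widehat{\boldsymbol\Sigma}^{-1},\qquad\mathbb E\,\mathbf f\mathbf f^\top\preceq o(\tau)\widehat{\boldsymbol\Sigma}^{-1}.$$

It follows that
$$\widehat{\mathbf w}'-\mathbf w'=\boldsymbol\Pi\big(-\mathbf w'+\widehat{\mathbf G}\widehat{\boldsymbol\Sigma}(\mathbf e+\mathbf f)/\tau\big)$$
has second moment at most $(1+o(1))\boldsymbol\Pi$. By (13), $\boldsymbol\Pi\preceq(1+o(1))(\mathbf I+\mathbf G\boldsymbol\Sigma\mathbf G/\tau)^{-1}$. Since $\mathbf G\boldsymbol\Sigma\mathbf G=\mathbf H'^2(\mathbf H'+\epsilon\mathbf I)^{-1}$,
$$\mathbb E\|\widehat{\mathbf w}'-\mathbf w'\|_{\mathbf H'}^2\le(1+o(1))\operatorname{tr}h_\epsilon(\mathbf H').$$
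Together with (12) and (14), this gives the stated risk on the good events.

Finally, let the learner output zero if $\widehat{\mathbf w}'$ is undefined or has norm above $N^4$. On the good events $\mathbb E\|\widehat{\mathbf w}'\|^2\lesssim m$, so this rule adds $O(N^{-3})$ to the risk. It also limits the contribution of all exceptional events to $N^{-\omega(1)}$. Both amounts are $o(F(\epsilon))$. ∎

### C.3 Coding One Example

Let $\mathbf x'\sim\mathcal N(0,\boldsymbol\Gamma-\mathbf I)$ in $\mathbb R^m$. Put $\nu=C_1\ell\sqrt{m/N}=o(1)$, with $C_1$ a large constant. We say that a code *delivers* $\mathbf z$ if the following hold w.o.p.:

- The encoder, which does not know $\boldsymbol\Gamma$, produces $\mathbf z=\mathbf x'+\mathbf n$ with $\mathbf n\sim\mathcal N(0,\mathbf I)$ independent of $\mathbf x'$.
- A decoder holding any fixed $\boldsymbol\Gamma'$ with $\boldsymbol\Gamma\preceq\boldsymbol\Gamma'\preceq(1+6\nu)\boldsymbol\Gamma$ recovers $\mathbf z$.

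**Lemma C.3.**

(a) Suppose $R\ge N^\gamma$, $\nu m=o(R)$, and $\frac12\log_2\det\boldsymbol\Gamma\le(1-\kappa/2)R$ for a fixed $\kappa>0$. Then a code with $\lfloor(1-\kappa/4)R\rfloor$ bits delivers $\mathbf z$.

(b) Suppose known numbers $V_j$ satisfy $V_j\ge\mathrm{Var}(z_j\mid z_1,\dots,z_{j-1})$. Then a polynomial-time code with $O(m\ln\ell+\sum_j\ln V_j)$ bits delivers $\mathbf z$.

*Proof.* We use the following fact. If $\rho^2\sim\chi^2_{k+2}$, then a uniform point of the centered $k$-dimensional ball of radius $\rho$ is standard Gaussian.

(a) Put $s=R^{2/3}$. The seed contains $\rho^2\sim\chi^2_{m+2}$ and a homogeneous Poisson process on $\mathbb R^m$ with $e^s$ expected points per ball of radius $\rho$. Each point has an independent uniform tag of the stated length.

The encoder selects a uniformly random point $\mathbf z$ of the process within distance $\rho$ of $\mathbf x'$, and stores its tag. Such a point exists w.o.p., and $\mathbf z-\mathbf x'$ has the required law. The decoder looks for a point with that tag in the ellipsoid
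$$\{\mathbf z:\mathbf z^\top\boldsymbol\Gamma'^{-1}\mathbf z\le\rho^2+s\}.$$

The variable $\mathbf z^\top\boldsymbol\Gamma^{-1}\mathbf z-\|\mathbf n\|^2$ is a centered quadratic form in a standard Gaussian vector. Its matrix is a difference of two projections, and has squared Frobenius norm
$$2\operatorname{tr}(\mathbf I-\boldsymbol\Gamma^{-1})\le2\ln\det\boldsymbol\Gamma\lesssim R.$$
By Bernstein's inequality the form is at most $s$ w.o.p. So the true point lies in the ellipsoid.

W.o.p. $\rho^2\ge m/2$. The expected number of points in the ellipsoid is then
$$e^s(1+s/\rho^2)^{m/2}\sqrt{\det\boldsymbol\Gamma'}\le e^{2s+3\nu m}\,2^{(1-\kappa/2)R}.$$
The tags are independent of the selection. Hence a second point has the same tag with probability at most $2^{-\kappa R/4+o(R)}$.

(b) For coordinate $j$, the seed contains $\rho_j^2\sim\chi_3^2$ and a uniformly shifted grid of spacing $2\rho_j$. Let $z_j$ be the grid point nearest to $x_j'$. Store its index modulo $1+\lceil\ell\sqrt{2V_j}/\rho_j\rceil$.

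The decoder predicts $z_j$ from the earlier coordinates, using the linear predictor that is optimal under $\boldsymbol\Gamma'$. Since $\boldsymbol\Gamma\preceq\boldsymbol\Gamma'\preceq2\boldsymbol\Gamma$, the prediction error is Gaussian with variance at most $2V_j$. W.o.p. it is below $\ell\sqrt{2V_j}$. The nearest grid point with the stored residue is then $z_j$.

Since $\mathbb E(1+1/\rho_j)<\infty$, Markov's inequality gives $\sum_j\ln(1+1/\rho_j)\lesssim m$ w.o.p. This proves the bound on the length. If that bound fails, the encoder stores a fixed string. ∎

### C.4 Learning the Decoder

**Lemma C.4.** Suppose one part of Lemma C.3 applies w.o.p. to $\boldsymbol\Gamma=\mathbf I+\mathbf H'/\epsilon$. Then, with $O(\ell^2)$ additional bits per example, a learner that does not know $\mathbf U$ obtains the data required by Lemma C.2.

*Proof.* Define levels $k=0,\dots,k_0$, where $k_0=O(\ell)$ and $2^{k_0}\epsilon\ge N$. Assign $\lceil N/\ell^2\rceil$ examples to each positive level, and the remaining $(1-o(1))N$ to level zero.

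At level $k$, encode $\mathbf S\mathbf x/\sqrt{2^k\epsilon}$, using independent seeds for different examples. The delivered vectors have covariance $\boldsymbol\Gamma_k=\mathbf I+\mathbf H'/(2^k\epsilon)\preceq\boldsymbol\Gamma_0$. So the hypotheses of Lemma C.3 hold at every level.

At level $k_0$, the matrix $\boldsymbol\Gamma'=(1+\nu)\mathbf I$ is valid, since $\|\mathbf H'\|\lesssim1$. Suppose level $k+1$ has been decoded. Its empirical second moment $\widehat{\boldsymbol\Gamma}$ is w.o.p. within a factor $1\pm\nu$ of $\boldsymbol\Gamma_{k+1}$. Since $\boldsymbol\Gamma_k=2\boldsymbol\Gamma_{k+1}-\mathbf I$, the matrix
$$\boldsymbol\Gamma'=\frac2{1-\nu}\widehat{\boldsymbol\Gamma}-\mathbf I$$
lies between $\boldsymbol\Gamma_k$ and $(1+6\nu)\boldsymbol\Gamma_k$. Given $\mathbf S$ and $\mathbf U$, it is independent of level $k$. By induction and a union bound, level zero is decoded w.o.p.

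For the labels, store the cell containing $y$ in a grid of spacing $2^{-\ell^2}$ on $[-N,N]$. The learner draws a uniform point from that cell. Since $y$ is conditionally Gaussian with variance $\sigma^2$, this changes the law of the data by $N^{-\omega(1)}$ in total variation. ∎

## D Deferred Proofs

### D.1 Proof of Theorem 4.2

Fix a large $b$ and then a small $\kappa>0$.

*Lower bound.* If $R>bd$, then (9) and Lemma C.1 give $F(\epsilon_R)\le(1+O(2^{-b/2}))F(0)$, and $F(0)$ is a lower bound.

If $R\le bd$, put $\epsilon=(1-\kappa)\epsilon_R$. By (9), $\mathcal I(\epsilon)-R\gtrsim_b\kappa R$. By part 3 of Lemma C.1, condition (1) holds for a small fixed $\eta\le\kappa$, $L=3\ell$, and large $N$. This uses only $R\ge\ell^5$.

The terms omitted from (3) have $\lambda_j<N^{-3}$ and sum to $O(N^{-3(1-1/a)})$. If there are any, then $d\gtrsim N^{1/a}$, and so they are $o(F(\epsilon))$. Hence $\mathcal E^*\ge(1-O(\sqrt\kappa)-o(1))F(\epsilon_R)$.

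*Upper bound.* Take
$$\epsilon=\max\{\epsilon_{(1-\kappa)R},\kappa\tau\},\qquad d_1=\min\{d,\lceil\ell\,t_\epsilon^{-1/a}\rceil\},\qquad m=\lceil\ell(d_1+\ell^2)\rceil.$$
By (9) and Lemma C.1,
$$F(\epsilon)\le\big(1+O(2^{-b/2})+O_b(\sqrt\kappa)\big)F(\epsilon_R).$$

We first check (10). We have $m\lesssim\ell^3N^{1/a}$ and $\epsilon\lesssim R^{-a}+1/N$. Since $t_\epsilon\ge\sqrt{\tau\epsilon}$,
$$\epsilon m\lesssim\ell^3\big(\epsilon+\epsilon^{1-1/(2a)}N^{1/(2a)}\big)\to0,$$
because $\gamma>1/(a(2a-1))$. The other parts of (10) are immediate.

We next check the hypotheses of Lemma C.3(a). Part 1 of Lemma C.1 gives $\min\{d,\epsilon^{-1/a}\}\lesssim R$. Thus
$$\min\{d,t_\epsilon^{-1/a}\}\le\tau^{-1/(2a)}\min\{d,\epsilon^{-1/a}\}^{1/2}\lesssim\sqrt{RN^{1/a}}.$$
Consequently $m\lesssim\ell^3\sqrt{RN^{1/a}}$, and
$$\nu m/R\lesssim\ell^6\big(N^{3/a-2}/R\big)^{1/4}\to0.$$
The limit holds because
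$$\frac1{a(2a-1)}-\Big(\frac3a-2\Big)=\frac{4(a-1)^2}{a(2a-1)}\ge0.$$

If $d_1<d$, then $t_\epsilon\lesssim_\kappa\epsilon$ gives $d>d_1\gtrsim_\kappa\ell\,\epsilon^{-1/a}$. Hence $\operatorname{tr}\boldsymbol\Delta/\epsilon=o(\epsilon^{-1/a})=o(R)$. If $d_1=d$, this term is zero. By (12),
$$\tfrac12\log_2\det(\mathbf I+\mathbf H'/\epsilon)\le(1-\kappa+o(1))R.$$

Lemmas C.2–C.4 now give risk $(1+o(1))F(\epsilon)$ with at most $R$ bits. In both bounds, let $N\to\infty$, then $\kappa\to0$, then $b\to\infty$. ∎

### D.2 Proof of Corollary 4.3

Since $d\ge N^{1/a}$, Lemma C.1 gives
$$F(\epsilon_R)\eqsim\tau^{1-1/a}+(\tau\epsilon_R)^{(a-1)/(2a)}.$$
We always have $\epsilon_R\lesssim R^{-a}$, and $\epsilon_R\eqsim R^{-a}$ when $R\le N^{1/a}$. This proves the rate and the first equivalence.

If $R/N^{1/a}\to\infty$, then $\epsilon_R=o(\tau)$, so $F(\epsilon_R)/F(0)\to1$. Conversely, if $R\lesssim N^{1/a}$ along a subsequence, then $\epsilon_R\gtrsim\tau$ there. The indices $N^{1/a}/2\le j\le N^{1/a}$ have $\lambda_j\eqsim\tau$ and carry a constant fraction of $F(0)$. Each of their terms grows by a factor bounded away from one, so the ratio does not tend to one. ∎

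### D.3 Proof of Theorem 4.4

Let $K\to\infty$ slowly, and take
$$d_1=\min\{d,\lceil KN^{1/a}\rceil\},\qquad m=\lceil K(d_1+\ell^2)\rceil,\qquad\epsilon=m^{-a}.$$
Then (10) holds. Since $\epsilon=o(\tau+\lambda_d)$, we have $F(\epsilon)=(1+o(1))F(0)$. It remains to bound the conditional variances in Lemma C.3(b).

Let $\mathbf C_j$ be the covariance of $\mathbf x$ given the first $j$ coordinates of $\mathbf S\mathbf x+\sqrt\epsilon\,\mathbf n$, for fixed $\mathbf S$ and $\mathbf U$. For $j\ge\ell^2$, estimate the leading $\min\{d,\lfloor j/4\rfloor\}$ eigencoordinates by least squares, and estimate the others by zero.

W.o.p., the design matrix of this regression has squared smallest singular value $\gtrsim j/m$. The remaining eigencoordinates and the noise contribute a vector with mean squared norm $\lesssim(j/m)j^{1-a}+j\epsilon$. Therefore
$$\operatorname{tr}\mathbf C_j\lesssim j^{1-a}+m\epsilon\lesssim j^{1-a}.$$
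For $j<\ell^2$, use $\operatorname{tr}\mathbf C_j\le\operatorname{tr}\mathbf H\lesssim1$.

Row $j$ of $\mathbf S$ is independent of $\mathbf C_{j-1}$. So w.o.p. the conditional variance of coordinate $j$, divided by $\epsilon$, is at most
$$1+\frac{\ell^2\operatorname{tr}\mathbf C_{j-1}}{m\epsilon}\le\ell^{2a+3}(m/j)^{a-1}=:V_j.$$
Since $\sum_{j\le m}\ln(m/j)\le m$, the code uses $O(m\ln\ln N)$ bits, including the label. This is at most $R$ if $K$ grows slowly enough. The procedures in Lemmas C.2, C.3(b) and C.4 use polynomially many arithmetic operations, and together they attain risk $(1+o(1))F(0)$. ∎
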